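# Approximating the Minimum Maximum Weighted Outdegree of Simple Planar Graphs within 3/2 + ε in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of orienting an edge-weighted graph so that its largest weighted outdegree is as small as possible. Asahiro, Jansson, Miyano, Ono and Zenmyo showed that approximating it within a ratio below $3/2$ is NP-hard, and this remains true for planar graphs. For arbitrary weights, the best ratio previously achieved on planar graphs is, to our knowledge, the $7/4$ known for all graphs. We give a deterministic $(3/2+\varepsilon)$-approximation algorithm for simple planar graphs with arbitrary positive integer weights. It runs in $n^{O(\varepsilon^{-3}\log n)}$ time, up to a factor polynomial in the input length. Hence, unless NP has quasi-polynomial-time algorithms, the quasi-polynomial-time approximation threshold on simple planar graphs is exactly $3/2$.

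**Keywords:** Graph orientation · Graph balancing · Planar graph · Approximation algorithm · Local consistency · Scheduling

## 1 Introduction

Consider a simple undirected graph $G=(V,E)$ whose edges have positive integer weights $w(e)$. Orienting $\{u,v\}$ from $u$ to $v$ charges its weight to $u$, and we then say that $u$ *holds* the edge. We also allow each vertex $u$ a nonnegative integer *initial load* $b(u)$. The weighted outdegree $d^+_\Lambda(u)$ under an orientation $\Lambda$ is $b(u)$ plus the weight of the edges held by $u$. The problem studied in [1] is the case $b\equiv0$ of the following.

> **Problem:** Minimum Maximum Outdegree (MMO)
> **Input:** A simple graph $G=(V,E)$ with edge weights $w$ and initial loads $b$.
> **Output:** An orientation $\Lambda$ whose *value* $\max_{u}d^+_\Lambda(u)$ is smallest.

We write $n=|V|$, $W$ for the sum of all weights and initial loads, and $OPT(G)$ for the optimal value.

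### 1.1 Motivation

MMO is a basic special case of makespan minimization on unrelated machines [14]. With parallel edges allowed, it is known as *graph balancing* [9]. Its best possible approximation ratio is unknown.

Asahiro et al. [1] asked how the problem behaves on restricted graph classes, and expected their hardness proof to extend to planar graphs. It does, so planar graphs admit no approximation scheme unless P = NP. This leaves the question of which ratio can be reached on them.

### 1.2 Previous Results and Summary of New Results

The lower bound $3/2$ is due to [1] and, independently, [9]. Asahiro, Miyano and Ono [2] extended strong NP-hardness to planar bipartite graphs. For weights at most $w_{\max}$, the ratio $2-1/w_{\max}$ was obtained in [1]. Ebenlendr, Krčál and Sgall [9] obtained $7/4$, which a recent account still lists as the best known [18]. Jansen and Rohwedder [12] showed how to estimate the optimal value within $1.749+\varepsilon$. The ratio $3/2$ is attainable when there are only two distinct weights [4, 10, 16], and approximation schemes exist for bounded treewidth [11, 13].

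Section 2 introduces our tools. Section 3 constructs the orientation, and Section 4 bounds the running time. Section 5 recalls the lower bound, and Section 6 discusses scheduling and open problems. The new results are as follows.

- MMO on simple planar graphs has a $(3/2+\varepsilon)$-approximation algorithm running in $n^{O(\varepsilon^{-3}\log n)}(\log W)^{O(1)}$ time [Theorem 1 in Section 4].
- The same ratio is attainable in quasi-polynomial time on simple graphs that become planar after deleting a fixed number of vertices [Corollary 1 in Section 4].
- On these classes, the quasi-polynomial-time approximation threshold is exactly $3/2$, unless NP has quasi-polynomial-time algorithms [Corollary 2 in Section 5].

We use several known ideas. The layering follows Baker [3], and solutions on overlapping layers have been merged before, by other means, for valued constraint problems [15]. The structure of the edges heavier than half the target is used in [9, 10]. We also use local consistency [7], tree decompositions obtained from planar spanning trees [17], and heavy paths [19]. The second deletion rule in Lemma 2 is akin to the closure operation of [8].

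## 2 Preliminaries

For $Z\subseteq V$, let $N(Z)$ be the set of vertices outside $Z$ with a neighbor in $Z$. Let $N^j[Z]$ be the set of vertices at distance at most $j$ from $Z$, and let $N[Z]=N^1[Z]$. A vertex set is *connected* if it induces a connected subgraph.

**Normalization.** Assume $n\ge4$ and $0<\varepsilon\le1$, and put

$$q=\lceil 3/\varepsilon\rceil,\qquad r=\lfloor\log_{4/3}n\rfloor+4,\qquad h=11r,\qquad k=h(3q+11).$$

Given a target value $t$, divide all weights and initial loads by $t$. Change every weight that is at most $1/q$ to zero. Then add edges of weight zero until $G$ is a simple plane triangulation, so that the neighbors of each vertex form a cycle. We work with this normalized graph until Section 4.

The *load* of a set $D$ of edges at $v$ is $b(v)+w(D)$. An assignment of a set of incident edges to each vertex *covers* an edge if the edge belongs to the set of at least one of its ends. Our aim is to cover all edges of positive weight with loads at most $3/2$.

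A *configuration* of $v$ is a set of positive-weight edges at $v$ with load at most $1$. It has fewer than $q$ edges. An edge is *heavy* if its weight exceeds $1/2$, and *light* otherwise. We repeatedly use the following fact:

> (∗) If a configuration contains a heavy edge, its other edges weigh less than $1/2$ in total.

**Clusters and states.** A *cluster* is the vertex set of a component of the spanning subgraph of heavy edges. A *state* of a cluster $C$ has two parts.

1. It orients the heavy edges of $C$ so that each vertex holds at most one. A vertex holding none is *free*. Since $C$ has at least $|C|-1$ heavy edges, at most one vertex is free.
2. If there is a free vertex $x$, the state specifies a configuration of $x$, and a configuration of the other end of each edge in it. We say that the state *lists* these at most $q$ vertices.

The heavy edges of $C$ have $|C|$ such orientations if they form a tree, two if they contain exactly one cycle, and none otherwise. So $C$ has $n^{O(q^2)}$ states.

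**Consistency.** Regard vertices and clusters as *variables*, whose values are configurations and states, respectively. A partial assignment is *consistent* if each of the following holds whenever the variables involved are assigned.

- (C1) A positive-weight edge lies in the configuration of exactly one of its ends.
- (C2) The heavy edges in the configuration of $v$ are those that $v$ holds in the state of its cluster.
- (C3) If a state lists $v$, then $v$ has the listed configuration.

The operation **Prune** starts with all consistent assignments to at most $k$ variables. It repeatedly deletes a member if one of its restrictions is missing, or if it has fewer than $k$ variables and cannot be extended to some further variable within the family. This takes $n^{O(q^2k)}$ time. Call the resulting family $\mathcal F$.

An orientation of value at most $1$ gives a consistent total assignment, whose restrictions to at most $k$ variables are never deleted. Thus $\mathcal F=\emptyset$ implies that the original optimum exceeds $t$. Until Section 4, assume $\mathcal F\ne\emptyset$.

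**Proposition 1** (cf. [7]). *Consider a tree and a finite set of items. Each item consists of a variable and a subtree, called its support, and several items may have the same variable. Suppose that every node lies in at most $k$ supports. Let $p\in\mathcal F$, and suppose that each variable of $p$ has an item supported on the whole tree. Then we can give values to the items so that, at each node, the items present agree on equal variables and form a member of $\mathcal F$ extending $p$.*

*Proof.* Root the tree and extend $p$ to the variables present at the root. When moving to a child, restrict the assignment to the variables of the items shared with the parent. Then extend it to the remaining variables, one at a time. □

The next lemma distributes certain edges so that no vertex receives more than one.

**Lemma 1.** *Let $U,U'$ be disjoint connected sets in a simple plane graph $G$. Let $M$ be a set of edges between them, none of whose ends is a cut vertex of $G[U]$ or of $G[U']$. Then $M$ can be oriented so that every vertex holds at most one edge.*

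*Proof.* Assume $|M|\ge2$. On the sphere, each of $G[U]$ and $G[U']$ lies in one face of the other. These two faces intersect in an annulus. The edges of $M$ cross this annulus, so they meet both boundary walks in the same cyclic order. A vertex that is not a cut vertex occurs at most once on a boundary walk. Hence the edges of $M$ at any vertex are consecutive in the cyclic order.

Since $G$ is simple, each edge of $M$ has an end that it does not share with its predecessor. Give the edge to that end. A vertex can then receive only the first edge of its consecutive block. □

## 3 Approximation Algorithm

A vertex holding one configuration has room for an additional load of $1/2$. This room can take one light edge or, by (∗), all light edges of a second configuration that contains a heavy edge.

We spend the room in two ways. Inside a band of the graph, it lets a non-free vertex use different configurations on the two sides of a separator. This is needed because a band that is only a few clusters deep can have large treewidth. Between bands, the room is used to cover edges on which two solutions disagree. The construction ensures that no vertex spends its room twice.

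### 3.1 Choosing the Layers

Let $Q$ be the simple planar graph obtained by contracting every cluster. We identify a union of clusters with the corresponding node set of $Q$. A *frontier cluster* of such a set $S$ is a cluster outside $S$ that is adjacent to $S$.

**Lemma 2.** *In polynomial time we can find connected unions of clusters $S_0\subseteq S_1\subseteq\dots\subseteq S_\ell=V$, where $S_0$ is one cluster and $1\le\ell\le n$, such that for every $i\ge1$:*

- *(L1) $N^3[S_{i-1}]\subseteq S_i$, and every cluster of $S_i$ is at distance at most $r$ from $S_{i-1}$ in $Q[S_i]$.*
- *(L2) Every cluster of $S_i$ is adjacent to at most $11$ frontier clusters of $S_i$.*
- *(L3) Every cluster of $S_i$ is adjacent to at most one component of $G-S_i$.*

*Proof.* Given $S_{i-1}$, contract all nodes of $Q$ within distance $3$ of it into one node $\rho$. Call the resulting simple planar graph $Q'$, and let $r'=r-3$.

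We delete nodes one at a time. At each moment, let $S$ be the component of $\rho$ among the undeleted nodes, and let $d(v)$ be the distance from $\rho$ within $S$. While possible, delete a node $v\in S\setminus\{\rho\}$ satisfying one of these rules:

1. $d(v)=r'+1$;
2. $v$ has at least $12$ deleted neighbors;
3. $v$ has neighbors in two components of $Q'-S$.

Let $\lambda(v)$ be the value of $d(v)$ when $v$ is deleted, and let $D_j$ be the set of deleted nodes with $\lambda\le j$. Distances never decrease. Hence, if $u$ is deleted before its neighbor $v$, then $\lambda(u)\le\lambda(v)+1$.

Fix $j\le r'$. Each node of $D_j$ was deleted by Rule 2 or Rule 3. Let $n_2$ and $n_3$ count the two kinds.

A node deleted by Rule 2 has $12$ edges to previously deleted nodes, all in $D_{j+1}$. Planarity gives $12n_2\le3|D_{j+1}|$.

For a node deleted by Rule 3, choose two edges that witness the rule. Their other ends were deleted earlier, so they lie in $D_{j+1}$. The chosen edges form a forest, since all previously chosen edges lie in $Q'-S$ and the two new edges lead to different components of it. Thus $2n_3\le|D_{j+1}|$.

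It follows that $|D_j|\le\frac34|D_{j+1}|$, so $|D_1|\le(3/4)^{r'}n<1$. Therefore no neighbor of $\rho$ is deleted. Let $S_i$ be the final set $S$ with $\rho$ expanded. Since no rule applies, (L1)–(L3) hold. □

We next build a spanning tree $\tau$ of $G$, starting with a spanning tree of $G[S_0]$ rooted at a vertex $s$. For $i=1,\dots,\ell$, extend it to $S_i$ as follows.

- Give every vertex of $N(S_{i-1})$ a parent in $S_{i-1}$.
- In every cluster at distance $d\ge2$ from $S_{i-1}$ in $Q[S_i]$, give one vertex a parent in a cluster at distance $d-1$.
- Attach all remaining vertices of $S_i$ by edges inside their clusters.

Let $R(v)$ be the vertex set of the path from $s$ to $v$ in $\tau$. The construction gives:

- (T1) If $v\in S_i$, then $R(v)\subseteq S_i$.
- (T2) $R(v)$ meets at most $r$ clusters of $S_i\setminus S_{i-1}$.
- (T3) $R(v)$ contains at most one vertex of $N(S_i)$ and meets at most one frontier cluster of $S_i$.

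For $i\ge1$, let $\Gamma_i(v)$ be the set of frontier clusters of $S_i$ adjacent to $R(v)\cap S_i$. By (L1), (L2) and (T2), we have $|\Gamma_i(v)|\le h$.

### 3.2 Solving One Band

Put $S_{-1}=\emptyset$. For $i\ge1$, the *band* of level $i$ is $V_i=N[S_i]\setminus S_{i-2}$.

A *local solution* $A$ of level $i$ gives a state to every cluster meeting $V_i$. It also gives one or two configurations, called *copies*, to every vertex of $V_i$, subject to (P1)–(P5) below. We write $A(v)$ for the union of the copies of $v$. We call $v$ *exact* if its copies coincide, in which case $A(v)$ has load at most $1$.

**Lemma 3.** *Let $p\in\mathcal F$ assign states to at most $2h$ clusters of $S_i\setminus S_{i-1}$. Let $Y\subseteq V_i$ have at most $hq$ vertices on each path $R(v)$. In time polynomial in $n$ and $|\mathcal F|$, we can find a local solution $A$ of level $i$ that extends $p$ and has the following properties.*

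- *(P1) $A$ covers every positive-weight edge of $G[V_i]$.*
- *(P2) A free vertex is exact and has only light edges. Each copy of a non-free vertex contains a heavy edge. Every $A(v)$ has load at most $3/2$.*
- *(P3) All vertices of $Y\cup N(S_{i-1})\cup N(S_i)$ are exact.*
- *(P4) Suppose the state of $C$ lists $v\in V_i$. Then $v$ is exact, with the listed configuration, provided that (a) $C$ is assigned by $p$, or (b) $C$ meets $R(v)$, or (c) $C$ is a frontier cluster of $S_i$.*
- *(P5) Let $x\in N(S_i)$, and let $a,a'$ be cyclically consecutive among its neighbors in $S_i$, with $a=a'$ if there is only one. Then the states of $\Gamma_i(a)\cup\Gamma_i(a')$ form a member of $\mathcal F$.*

*Proof.* The duals of the edges outside $\tau$ form a tree $\tau^*$ on the faces of $G$. We apply Proposition 1 to $\tau^*$.

A *corner* is an incidence between a vertex and a face. Walking once around $\tau$ from $s$ lists all corners. Consecutive corners lie in the same face or in faces adjacent in $\tau^*$. So the faces of any interval of this list form a subtree of $\tau^*$.

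The corners at $v$ and its descendants form an interval $J(v)$. Let $\Phi(v)$ be the set of its faces. For connected $Z$, the set $\Phi(Z)=\bigcup_{v\in Z}\Phi(v)$ is also a subtree, because adjacent vertices share a face.

*Vertex items.* A vertex $v\in Y\cup N(S_{i-1})\cup N(S_i)$ gets one item, with support $\Phi(v)$. For any other $v\in V_i$, let $v'$ be a child with the most descendants, and take $J(v')=\emptyset$ if $v$ is a leaf. The set $J(v)\setminus J(v')$ consists of at most two intervals. Give $v$ one item for each, supported on its faces. The values of these items will be the copies of $v$.

*Cluster items.* Each cluster $C$ meeting $V_i$ gets one item. Its support is:

- all of $\tau^*$, if $C$ is assigned by $p$;
- $\Phi(C)$, if $C$ is any other cluster inside $S_i$;
- $\Phi\big(C\cup(N(C)\cap S_i)\big)$, enlarged as follows, if $C$ is a frontier cluster.

Each $x\in N(S_i)$ has its parent in $S_i$. Its edges to $S_i$ therefore cut $J(x)$ into intervals, one for each consecutive pair $a,a'$. The first face of such an interval is incident with $a$, and the last with $a'$. Add the faces of the interval to the support of every cluster in $\Gamma_i(a)$. Each of these supports already contains $\Phi(a)$, so it remains a subtree.

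*Counting.* Apart from the clusters of $p$, a corner at $u$ brings the following items into its face:

- at most $2r+1$ clusters meeting $R(u)$, by (T2) and (T3);
- at most $h$ clusters of $\Gamma_i(u)$;
- at most $h$ clusters from the enlargement, by (T3);
- at most $hq+2$ vertices of $Y\cup N(S_{i-1})\cup N(S_i)$;
- at most $1+\log_2n\le r$ other vertex items.

For the last bound, the corner lies in $J(v)\setminus J(v')$ only if $v=u$ or $R(u)$ leaves $v$ through a child other than $v'$. Each step of the latter kind at least halves the size of the subtree.

The total is at most $h(q+3)$ per corner. Each face therefore lies in at most $2h+3h(q+3)=k$ supports, and Proposition 1 applies.

*The properties.* A face incident with an edge of $G[V_i]$ carries an item of each end, so (C1) gives (P1). Property (P3) holds by construction.

For (P4), it suffices by (C3) that the support of $C$ meets that of every item of $v$. In cases (a) and (b), it contains $\Phi(v)$. In case (c), $v$ is equal or adjacent to the free vertex of $C$. If $v\in S_i$, the support of $C$ again contains $\Phi(v)$. Otherwise $v$ has a single item, and $v$ shares a face with that free vertex.

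By (C2), every copy of $v$ agrees with the state of its cluster. A free vertex is exact by (P4b). The copies of a non-free vertex share a heavy edge, so their union has load at most $3/2$ by (∗). This proves (P2).

Finally, the last face of the interval for $a,a'$ carries all clusters of $\Gamma_i(a)\cup\Gamma_i(a')$, which gives (P5). □

### 3.3 Pieces and Pockets

Fix a local solution $A$ of level $i<\ell$, and write $S=S_i$. We shall join $A$ to solutions of level $i+1$. The difficult edges have one end free in $A$ and the other end free in the new solution. Lemma 1 handles them if their ends are not cut vertices. We therefore cut off whatever hangs from such ends, first outside $S$ and then on the side of $S$.

Let $X$ be the set of vertices of $N(S)$ that are free in $A$. For $Z\subseteq V$, put

$$Y(Z)=\{y\in S:\ \{x,y\}\in A(x)\text{ for some }x\in X\cap Z\},\qquad Y=Y(V).$$

Each $y\in Y$ is listed by an adjacent frontier cluster. Hence $y$ is exact in $A$ by (P4c), and each path $R(v)$ contains at most $hq$ vertices of $Y$. By (L1), $Y$ is disjoint from $N^2[S_{i-1}]$.

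In each component $T$ of $G-S$, fix a vertex $t_T$. A *branch* is a component $K$ of $G[T]-x$ that does not contain $t_T$, where $x\in X\cap T$. We call $x$ its *anchor*. It is the only neighbor of $K$ in $T\setminus K$.

Two branches are nested or disjoint. Indeed, suppose $K$ and $K'$ intersect. If the anchor of $K'$ is outside $K$, then $K\subseteq K'$, and symmetrically. If each contains the other's anchor, then $K\cup K'$ misses $t_T$ and has no neighbor in the rest of $T$, which is impossible.

For $K$ a branch or $K=T$, the *piece* of $K$ is the set $P$ obtained by removing from $K$ all branches properly contained in it. The pieces partition $V\setminus S$. If $K$ has anchor $x$, we also call $x$ the anchor of $P$ and put $U_P=P\cup\{x\}$. Otherwise we put $U_P=P$.

For a branch $K$ with anchor $x$, take a vertex of $K$ on the cycle of neighbors of $x$. Let $a,a'$ be the nearest vertices of $S$ on its two sides, possibly equal. We call them the *flanks* of $K$. The neighbors strictly between them form a path in $K$, called the *arc* of $K$.

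**Lemma 4.** *Let $P$ be the piece of $K\subseteq T$.*

1. *The sets $P$, $U_P$ and $V\setminus U_P$ are connected, and no vertex of $X\cap P$ is a cut vertex of $G[U_P]$.*
2. *Every edge between distinct pieces joins one of them to its anchor.*
3. *Suppose $K$ is a branch with anchor $x$ and flanks $a,a'$. Then the neighbors of $x$ in $K$ are exactly the vertices of the arc, and they lie in $P$. A vertex of $S\setminus(R(a)\cup R(a'))$ that is adjacent to $K$ has no neighbor in $T\setminus K$.*

*Proof.* A branch properly contained in $K$ has its anchor in $K$, so it contains no neighbor of the anchor of $K$. Thus those neighbors in $K$ lie in $P$. For an edge between distinct pieces, some branch contains exactly one end, and the other end is its anchor. This proves (2).

A simple path in $T$ with both ends outside a branch cannot enter that branch. Hence $P$ and $U_P$ are connected. Let $x'\in X\cap P$ and $v\in P\setminus\{x'\}$. No branch with anchor $x'$ contains $v$, so there is a simple path from $v$ to $t_T$ in $T$ avoiding $x'$. It stays in $U_P$ until it reaches the anchor of $K$, or until its end if $K=T$. So $x'$ is not a cut vertex of $G[U_P]$.

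The set $T\setminus U_P$ is a union of components of graphs $G[T]-x'$ with $x'\in X$. Each such component is adjacent to $S$, as one sees by following the cycle of neighbors of $x'$. The other components of $G-S$ are also adjacent to the connected set $S$. This completes (1).

For (3), if $a=a'$, the arc contains all other neighbors of $x$. Then $T\setminus K=\{x\}$, and the claims follow. Otherwise, $x$ and the path from $a$ to $a'$ in $\tau$ form a cycle. The connected set $K$ lies strictly on one side of it, and the neighbors of $x$ strictly on that side are exactly those of the arc. All other components of $G[T]-x$ thus lie on the opposite side. A vertex of $S\setminus(R(a)\cup R(a'))$ adjacent to $K$ lies strictly on the side of $K$. So it is adjacent neither to $x$ nor to those components. □

For each piece $P$, use Lemma 3 to compute a local solution $B_P$ of level $i+1$, with the set $Y$ defined above. If $P$ comes from a branch with flanks $a,a'$, let $p$ consist of the states in $A$ of $\Gamma_i(a)\cup\Gamma_i(a')$. This is permitted by (P5), and $p$ includes the cluster of the anchor. If $P$ has no anchor, let $p$ be empty. Define

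$$Y_P=\{y\in Y(P): B_P(y)\ne A(y)\},\qquad Y_P^*=\{y\in Y_P: y\text{ is free in }B_P\}.$$

**Lemma 5.** *If $P$ comes from a branch with flanks $a,a'$, then $Y_P$ avoids $R(a)\cup R(a')$. The sets $Y_P$ of distinct pieces are disjoint.*

*Proof.* A vertex $y\in Y(P)$ on $R(a)\cup R(a')$ is listed by a cluster of $\Gamma_i(a)\cup\Gamma_i(a')$. Then $A(y)=B_P(y)$, by (P4c) for $A$ and (P4a) for $B_P$. This proves the first claim.

By (L3) and Lemma 4(3), if $P$ is the piece of $K$ and $y\in Y_P$, then all neighbors of $y$ outside $S$ lie in $K$. Suppose that also $y\in Y_{P'}$, where $P'$ is the piece of $K'$. Then $P$ meets $K'$ and $P'$ meets $K$. The sets $K,K'$ are nested, and neither containment can be proper. Hence $P=P'$. □

For $y\in Y_P^*$, a *pocket of $P$ at $y$* is a component $L$ of $G-U_P-y$ that does not contain $s$. By (T1), every vertex of $L\cap S$ is a proper descendant of $y$. Moreover,

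$$y\in N(L)\subseteq P\cup\{y\}.\tag{1}$$

Here $y\in N(L)$ because $G-U_P$ is connected. For the inclusion, we must exclude the anchor $x$, if there is one. By Lemmas 4(3) and 5, the neighbors of $x$ outside $P$ form a path that contains $a$ and avoids $U_P\cup\{y\}$. The path $R(a)$ also avoids this set. So none of these neighbors lies in $L$.

The *region* $\Omega_P$ is the union of $P$ and all its pockets. Put $Y_P^\circ=Y_P^*\setminus\Omega_P$. A piece is *visible* if it meets no pocket of any piece.

**Lemma 6.** *Every pocket of $P$ lies in a pocket of $P$ at a vertex of $Y_P^\circ$. The regions of the visible pieces are pairwise disjoint, cover $V\setminus S$, and avoid $N^2[S_{i-1}]$. None of them meets $Y_P^\circ$ for a visible $P$.*

*Proof.* Let $L$ be a pocket of $P$ at $y$, and let $L'$ be a pocket of $P'$ at $y'$. We first make two observations.

(a) *For any piece $P''\ne P$, the set $P''\cup Y^*_{P''}$ lies inside $L$ or is disjoint from it.* This set is connected, and it avoids $N(L)$ by (1) and Lemma 5.

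(b) *If $y'\in L$, then $L'\subseteq L$.* Here $y$ is a proper ancestor of $y'$, so $y\notin L'$. Also $L'$ avoids $P$, by definition if $P=P'$ and by (a) otherwise. Thus the connected set $L'\cup\{y'\}$ meets $L$ and avoids $N(L)$.

Repeated use of (b), with $P=P'$, gives the first claim.

By (a), a piece that is not visible lies inside some pocket. Choose such a pocket $L$, of $P$ at $y$, with $y$ as close to $s$ in $\tau$ as possible. If $P$ were not visible, (a) and (b) would put $L$ inside a pocket at a proper ancestor of $y$. So $P$ is visible, and the regions of the visible pieces cover $V\setminus S$.

Now let $P\ne P'$ both be visible. By (a), $P'\cup Y^*_{P'}$ avoids all pockets of $P$, and symmetrically. This proves the last claim. The connected set $L'\cup\{y'\}$ avoids $N(L)$ and contains $y'\notin L$, so it is disjoint from $L$. Hence the regions are disjoint.

Finally, $N^2[S_{i-1}]$ is a connected subset of $S$ that contains $s$ and avoids $Y$. It therefore meets no piece or pocket. □

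### 3.4 Gluing Algorithm

Algorithm **Glue**, in Fig. 1, turns a local solution $A$ of level $i$ into a set $H_A(v)$ of incident edges for every $v\notin S_{i-2}$. From here on, "region" means the region of a visible piece.

> **Algorithm Glue**$(A)$
>
> 1. If $i=\ell$, return $H_A=A$. Otherwise construct the pieces, the solutions $B_P$ and the regions.
> 2. For $v$ in a region $\Omega_P$, set $H_A(v)=H_{B_P}(v)$, defined recursively. For all other $v\notin S_{i-2}$, set $H_A(v)=A(v)$.
> 3. For every visible piece $P$, with $B=B_P$, make these additions.
>    - (a) Each $u\in(P\cap N(S))\setminus X$ receives the light edges of $A(u)$.
>    - (b) Each $y\in Y_P\setminus Y_P^*$ outside all regions receives the light edges of $B(y)$.
>    - (c) Distribute by Lemma 1 the edges $\{x,y\}\in A(x)\setminus B(x)$ with $x\in X\cap P$ and $y\in Y_P^\circ$.
>    - (d) If $y\in Y_P^\circ$, $\{y,u\}\in B(y)$, and $u$ is in a pocket of $P$ at $y$, then $u$ receives this edge.
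>    - (e) If $P$ has anchor $x$, and $\{x,z\}\in A(x)$ with $z\in P$, then $z$ receives this edge.
> 4. Return $H_A$.

**Fig. 1** Algorithm Glue.

To justify Step 3(c), take $U=U_P$ and $U'=V\setminus(U_P\cup\Omega_P)$. Lemma 4(1) gives the conditions on $U$. By (1), a simple path in $G-U$ with both ends in $U'$ cannot enter a pocket of $P$. So $U'$ is connected. If $y\in Y_P^\circ$, every other vertex of $U'$ has a simple path to $s$ in $G-U-y$, and this path stays in $U'$. Hence $y$ is not a cut vertex of $G[U']$.

**Lemma 7.** *For every local solution $A$ of level $i$:*

1. *$H_A(v)=A(v)$ for all $v\in N^2[S_{i-1}]\setminus S_{i-2}$.*
2. *$H_A$ covers every positive-weight edge with both ends outside $S_{i-2}$.*
3. *Every $H_A(v)$ has load at most $3/2$.*

*Proof.* We use downward induction on $i$. For $i=\ell$, the claims follow from (P1) and (P2). Let $i<\ell$.

Claim 1 holds because $N^2[S_{i-1}]$ avoids $Y$ and all regions. By Claim 1 at level $i+1$, Step 2 gives each $u\in\Omega_P\cap N^2[S]$ precisely the set $B_P(u)$. We use this throughout.

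*Coverage.* An edge with both ends outside all regions is covered by (P1) for $A$. An edge with both ends in the same region is covered by induction. Three cases remain for a positive-weight edge $e=\{u,v\}$.

1. *One end, say $u$, lies in a pocket of a visible piece $P$.* By Lemma 6, we may take the pocket to be at some $y\in Y_P^\circ$. Since $v\notin\Omega_P$, (1) gives $v=y$. By (P1), either $e\in B_P(u)$, or $e\in B_P(y)$ and Step 3(d) covers it.

2. *The ends lie in distinct visible pieces.* By Lemma 4(2), we may assume that $v$ is the anchor of the piece $P$ containing $u$. The cluster of $v$ has the same state in $A$ and $B_P$, and it lists $v$. Hence $B_P(v)=A(v)$. So either $e\in B_P(u)$, or Step 3(e) covers it.

3. *The end $u$ lies in a visible piece $P$, and $v\in S$ lies in no region.* The edge is light because $S$ is a union of clusters, and it lies in both bands. Suppose $e\notin A(v)\cup B_P(u)$. Then $e\in A(u)\cap B_P(v)$ by (P1). If $u\notin X$, Step 3(a) covers it. Otherwise $v\in Y_P$, and Step 3(b) or 3(c) covers it.

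*Loads.* After Step 2, all loads are at most $3/2$, by (P2) and induction. We show that each vertex receiving edges in Step 3 starts with load at most $1$ and gains at most $1/2$. A vertex in a region can receive edges only on behalf of that region's piece.

1. *A vertex $y$ outside all regions.* It belongs to $Y$, so it is exact in $A$ and in every $B_P$. By Lemma 5, it receives edges on behalf of only one piece. It gains less than $1/2$ in Step 3(b), by (∗), or one light edge in Step 3(c). The two cases exclude each other.

2. *A vertex $u$ in a pocket.* Only Step 3(d) applies. By (1), $u$ is adjacent to just one $y\in Y_P^\circ$. Since $y$ is free in $B_P$, the edge is light and the cluster of $y$ lists $u$. If $u\in S$, then $y\in R(u)$, so $u$ is exact in $B_P$ by (P4b). Otherwise $u\in N(S)$, and it is exact by (P3).

3. *A vertex $z\in P$ to which Step 3(e) applies.* The anchor's cluster lists $z$, so $z$ is exact in $B_P$ by (P4a). It receives one light edge. Steps 3(a) and 3(c) concern $z$ only if $z\in N(S)$. In that case (P4c) gives $A(z)=B_P(z)$, so those steps add nothing.

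4. *Any other receiving vertex $u\in P$.* It lies in $N(S)$, so it is exact in both $A$ and $B_P$ by (P3). If $u\notin X$, it gains less than $1/2$ in Step 3(a), by (∗). If $u\in X$, it gains at most one light edge in Step 3(c). □

## 4 Quasi-Polynomial-Time Computation of the Orientation

The recursive calls of Glue have overlapping domains, so expanding all of them could take exponential time. We avoid this by fixing every choice deterministically and evaluating $H_A(v)$ for one vertex $v$ at a time.

The regions and the additions in Step 3 depend only on $A$ and the solutions $B_P$. Once these are computed, we need at most one recursive call, for the region containing $v$. There are at most $n$ levels and at most $n$ pieces in each call. Evaluating all vertices therefore uses Lemma 3 only $O(n^3)$ times. Figure 2 gives the complete procedure for a target $t$.

> **Algorithm Planar-Orient**$(G,t)$
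>
> 1. Normalize $G$ and apply Prune. If $\mathcal F=\emptyset$, report $OPT(G)>t$ and stop.
> 2. Construct the sets $S_i$ and the tree $\tau$.
> 3. Compute a local solution $A$ of level $1$, with $p$ and $Y$ empty, and evaluate $H_A$.
> 4. Give each positive-weight edge to an end $v$ whose set $H_A(v)$ contains it.
> 5. Orient the original edges whose weights were changed to zero, so that each vertex holds at most three of them.
> 6. Return the orientation of the original edges.

**Fig. 2** Algorithm Planar-Orient.

**Theorem 1.** *For $0<\varepsilon\le1$, MMO on simple planar graphs can be approximated deterministically within a ratio of $3/2+\varepsilon$ in $n^{O(\varepsilon^{-3}\log n)}(\log W)^{O(1)}$ time.*

*Proof.* We begin with the running time. Prune takes $n^{O(q^2k)}=n^{O(\varepsilon^{-3}\log n)}$ steps. Every simple planar graph has an orientation with at most three outgoing edges per vertex, and one can be found in linear time [5]. All other steps take time polynomial in $n$ and $|\mathcal F|$.

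For the ratio, apply Lemma 7 with $i=1$. Since $S_{-1}=\emptyset$, Step 4 orients every positive-weight edge with loads at most $3/2$. Step 5 adds at most $3/q\le\varepsilon$. The procedure thus either correctly reports $OPT(G)>t$ or returns an orientation of value at most $(3/2+\varepsilon)t$.

We may assume that $G$ has an edge, so $OPT(G)>0$. The target $W$ succeeds. Binary search finds an integer $t$ that succeeds while $OPT(G)>t-1$. Then $t\le OPT(G)$, as required. □

**Corollary 1.** *Fix an integer $c\ge1$ and $\varepsilon>0$. MMO has a quasi-polynomial-time $(3/2+\varepsilon)$-approximation algorithm on simple graphs that become planar after deleting at most $c$ vertices.*

*Proof.* Find the deletion set $Z$ by exhaustive search, and fix a target $t$. Set aside the edges between $Z$ and $V\setminus Z$ of weight at most $\varepsilon t/(2c)$. Giving them to their ends outside $Z$ adds at most $\varepsilon t/2$ to any vertex.

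In an orientation of value at most $t$, each vertex of $Z$ holds at most $c+2c/\varepsilon$ of the remaining edges. Enumerate the polynomially many choices of these sets that cover $G[Z]$ with loads at most $t$. The other remaining edges at $Z$ become initial loads in $G-Z$.

For each choice, run Planar-Orient on $G-Z$ with error $\varepsilon/2$. If $OPT(G)\le t$, some run succeeds, and any successful run gives value at most $(3/2+\varepsilon)t$. Binary search completes the proof. □

## 5 Inapproximability Results

The following lower bound is not new. It is the reduction of [1] applied to planar formulas (see also [2]), and we include it for completeness.

**Proposition 2.** *For simple planar graphs with weights in $\{1,2\}$ and no initial loads, it is NP-hard to distinguish $OPT(G)\le2$ from $OPT(G)\ge3$.*

*Proof.* Satisfiability is NP-hard for formulas with a planar variable–clause incidence graph, clauses of size two or three, and exactly three occurrences of each variable, of which two have one sign and one has the other [6].

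Split each variable vertex into its two literals, joined by an edge of weight $2$. This preserves planarity because the vertex has degree three. Give the literal–clause edges weight $1$. Join each clause of size two, by an edge of weight $1$, to its own triangle of weight-$2$ edges.

Given a satisfying assignment, let each false literal hold its weight-$2$ edge and each true literal hold its clause edges. Orient the triangles cyclically, and let the clauses hold the rest. The value is $2$.

Conversely, take an orientation of value at most $2$, and call a literal false if it holds its weight-$2$ edge. Neither false literals nor triangle vertices can hold an edge to a clause. Each clause has three edges and holds at most two, so it contains a true literal. □

Theorem 1, Corollary 1 and Proposition 2 give the following.

**Corollary 2.** *Suppose that not every problem in NP can be solved in deterministic quasi-polynomial time. Then the infimum of the ratios attainable for MMO in deterministic quasi-polynomial time is exactly $3/2$, both on simple planar graphs and on each class of Corollary 1.* □

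## 6 Concluding Remarks

### 6.1 Relation to Scheduling

View vertices as machines and edges as jobs. Theorem 1 then applies to graph balancing when the graph of machines is planar and each pair of machines shares at most one job. Processing times are arbitrary, and the initial loads represent any number of jobs restricted to one machine.

The linear program of [9] does not give this guarantee. Its integrality gap approaches $7/4$ already on three paths joining two vertices, with initial loads. Our proof shows that local consistency on $O(\varepsilon^{-1}\log n)$ of the variables of Section 2 has gap at most $3/2+\varepsilon$ on every simple planar graph.

### 6.2 Open Problems

We have not obtained polynomial running time. The layers of Lemma 2 can be logarithmically deep, and each cluster on a separator has polynomially many states. Is the ratio $3/2+\varepsilon$, or exactly $3/2$, attainable in polynomial time?

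Our proof also does not cover parallel edges. Simplicity is used in Lemma 1, in Steps 3(d) and 3(e) of Glue, and in the treatment of very small weights. Is the threshold still $3/2$ for planar multigraphs, or for every proper minor-closed class containing the planar graphs?
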